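# Beyond the Cramér Function: The Optimal PAC-Bayesian Certificate over All Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest population loss that any learning algorithm can certify, with confidence $1-\delta$, from the training loss and KL divergence of a posterior. For every non-negative loss on a finite label set, bounded or not, the answer is given by a family of convex comparators $\Delta_s$, $s\in(0,1]$, whose last member is a Cramér function. An aggregated predictor attains the resulting bound. A converse for all algorithms and all bounds matches it to first order, and up to logarithmic terms when $\delta$ is polynomially small. For classification, the leading term of the PAC-Bayes-kl bound is improved by up to a factor of two in sample size, and we locate the confidence level at which the improvement disappears. We also obtain the exact asymptotic sample complexity of PAC learning classes of size $M$. It agrees with Occam's razor precisely when $\delta\le M^{1-1/\ln 2}$.

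## 1 Introduction

Suppose that a simple hypothesis fits the training data well. How small a population loss can then be guaranteed? PAC-Bayesian theory (McAllester, 1998) measures simplicity by a KL divergence, and relates the training and population loss through a convex *comparator*. The best comparator is known when both the proof technique and the predictor are the standard ones. In this paper, we fix neither, and find that the answer changes.

Let $\mathcal Y$ be a finite set of at least two labels and $\mathcal A$ a space of predictions. Let $\lambda:\mathcal A\times\mathcal Y\to[0,\infty)$ be a measurable loss, shifted so that $\inf\lambda=0$. Hypotheses $h\in\mathcal H$ map inputs $x\in\mathcal X$ to $\mathcal A$, with $h(x)$ jointly measurable. For $(x_1,y_1),\dots,(x_n,y_n)$ drawn independently from $D$, the training and population loss are
$$\hat R(h)=\frac1n\sum_{i=1}^n\lambda(h(x_i),y_i),\qquad R(h)=\mathbb E_{(x,y)\sim D}\,\lambda(h(x),y).$$
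Their averages under a *posterior* $Q$ on $\mathcal H$ are $\hat R(Q)$ and $R(Q)$. Thus $R(Q)$ is the loss of the *Gibbs predictor*, which draws a hypothesis from $Q$. The *prior* $Q_0$ does not depend on the data. We only consider posteriors with finite $\hat R(Q)$ and $\mathrm{KL}(Q\|Q_0)$.

For losses in $[0,1]$ and fixed $t>0$, Catoni (2007) proved that, with probability at least $1-\delta$, every $Q$ satisfies
$$-t\hat R(Q)-\ln\big(1-(1-e^{-t})R(Q)\big)\le\frac{\mathrm{KL}(Q\|Q_0)+\ln\frac1\delta}{n}.\tag{1}$$
When $\hat R(Q)\le R(Q)$, the supremum of the left side over $t$ is the binary KL divergence $\mathrm{kl}(\hat R(Q),R(Q))$. It may be used in (1) after adding $\ln(2\sqrt n)$ to the numerator, which gives the PAC-Bayes-kl or *MLS bound* (Langford and Seeger, 2001; Maurer, 2004). The expression without this addition is called the *optimistic MLS bound*.

Foong et al. (2021) showed that no comparator in the generic theorem of Germain et al. (2009) improves on the optimistic MLS bound. Hellström and Guedj (2024) showed that, for general losses, the corresponding limit is set by the Cramér function, the convex conjugate of a cumulant-generating function (CGF). These are limits of one argument applied to one predictor. The following definition removes both restrictions.

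**Definition 1 (Certificates).** A nondecreasing function $B:[0,\infty)^2\to[0,\infty]$ is an *$(n,\delta)$-certificate* if, for all $\mathcal X,\mathcal H,Q_0$, there is a learning algorithm with the following property. For every $D$, with probability at least $1-\delta$, its output $\hat f$ satisfies
$$R(\hat f)\le B\big(\hat R(Q),\mathrm{KL}(Q\|Q_0)\big)\quad\text{for all }Q.$$
Here $\hat f$ may be any randomized predictor. We write $B^{\rm opt}_{n,\delta}$ for the pointwise infimum of all $(n,\delta)$-certificates.

Bounds for the Gibbs predictor fit this framework, since the algorithm can output the posterior that minimizes the bound.

**Overview and contributions.** Two questions arise: (i) can a certificate beat the Cramér function, and (ii) what is $B^{\rm opt}_{n,\delta}$?

In Section 2, we derive a generic bound in which $\ln\frac1\delta$ is multiplied by a free factor $1/s\ge1$, in exchange for a larger comparator. It needs no tail assumption. In Section 3, we state our main result, Theorem 5: optimizing this bound gives $B^{\rm opt}_{n,\delta}$, for every loss. In Section 4, we specialize to classification and cross-entropy, and determine the sample complexity of finite classes. Section 5 gives numerical values. Standard facts are collected in Appendix A and all proofs in Appendix B. Appendix C corrects a claim about the Gibbs predictor for unbounded losses.

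**Related work.** Our predictor adapts the aggregating algorithm and its substitution rule (Vovk, 1998), followed by online-to-batch averaging (Littlestone, 1989; Cesa-Bianchi et al., 2004). Audibert (2009) used this combination to bound expected risk, with lower bounds based on Assouad's lemma. For classification, our limit $s\to0$ corresponds to the mistake bound of Cesa-Bianchi et al. (1997). High-probability conversions add a deviation term to a regret bound (Zhang, 2005; van der Hoeven et al., 2023). The new contribution here is the exact trade-off between training loss, complexity and confidence, together with its converse.

Raising a partition function to a fractional power goes back to Gallager (1965). Our exponent resembles the strong-converse exponents of coding theory, and our converse uses random coding and the method of types (Csiszár and Körner, 2011).

In terms of VC dimension, PAC sample complexity is known up to constant factors (Hanneke, 2016; Mathiasen et al., 2026). For finite classes, the classical bound is due to Blumer et al. (1987). We are not aware of an earlier result that is asymptotically exact jointly in the class size and the confidence.

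## 2 A Generic Bound and a Family of Comparators

### 2.1 A Generic Bound for an Aggregated Predictor

For a distribution $w$ on $\mathcal A$ and $t\ge0$, let
$$\varphi_t(w,y)=\mathbb E_{a\sim w}\,e^{-t\lambda(a,y)}.$$
A *mixed prediction* is a finitely supported distribution on $\mathcal A$. We extend $\lambda$ to mixed predictions by averaging.

**Definition 2 (Admissibility).** Let $s\in(0,1]$, $t\ge0$ and $b,c>0$. We call $(s,t,b,c)$ *admissible* if there are mixed predictions $\sigma(w)$, depending measurably on the vector $\varphi_t(w,\cdot)$, such that
$$\varphi_t(w,y)^s+b\,\lambda(\sigma(w),y)\le c\qquad\text{for all }w\text{ and }y.\tag{2}$$

Let $Q_i$ have density proportional to $\exp(-t\sum_{j\le i}\lambda(h(x_j),y_j))$ with respect to $Q_0$. Let $w_i(x)$ be the law of $h(x)$ under $Q_{i-1}$, and put $f_i(x)=\sigma(w_i(x))$. The *aggregated predictor* $\hat f$ is the uniform mixture of $f_1,\dots,f_n$. For convex losses, averaging the predictions gives a deterministic predictor that is at least as good.

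**Theorem 3.** *Let $(s,t,b,c)$ be admissible. With probability at least $1-\delta$, for all $Q$,*
$$-t\hat R(Q)-\frac1s\ln\big(c-bR(\hat f)\big)\le\frac{\mathrm{KL}(Q\|Q_0)+\frac1s\ln\frac1\delta}{n}.\tag{3}$$

The predictor does not depend on $Q$. Any posterior with small training loss and divergence serves as evidence that $\hat f$ is good.

### 2.2 The Comparators

We next identify the best admissible parameters. For a finitely supported law $\mu$ of a pair $(U,Y)\in\mathbb N\times\mathcal Y$, define its Bayes risk
$$\mathrm{Bayes}(\mu)=\sum_u\inf_{a\in\mathcal A}\sum_y\mu(u,y)\lambda(a,y).$$
Its maximum $\bar p$ is finite, and is attained with constant $U$. For $p\in[0,\bar p]$, let
$$G_{s,t}(p)=\sup\big\{\mathbb E_\mu\,\varphi_t(w_U,Y)^s:\ \mathrm{Bayes}(\mu)\ge p\big\},$$
where the supremum is over $\mu$ and over mixed predictions $w_1,w_2,\dots$. Our comparators are
$$\Delta_s(q,p)=\sup_{t\ge0}\Big\{-tq-\frac1s\ln G_{s,t}(p)\Big\},\qquad s\in(0,1].$$
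The quantity $\ln G_{1,t}(p)$ is the largest CGF of the loss at $-t$ among problems with Bayes risk at least $p$. Hence $\Delta_1$ is a Cramér function. Inverting the whole family at once gives
$$B^\star_n(\alpha,\beta,L)=\sup\Big\{p\in[0,\bar p]:\ \Delta_s(\alpha,p)\le\frac{\beta+L/s}{n}\ \text{ for all }s\in(0,1]\Big\},\tag{4}$$
with $\sup\emptyset=0$. Note that $B_n^\star(\alpha,\beta,L)=B_1^\star(\alpha,\beta/n,L/n)$.

**Proposition 4.** *The function $\Delta_s(q,p)$ is convex in $(q,p)$, nonincreasing in $s$ and $q$, and nondecreasing in $p$. The function $B_1^\star$ is nondecreasing, concave and continuous on $[0,\infty)^3$. If $\lambda\le1$, then $\Delta_1(q,p)\ge\mathrm{kl}(q,p)$ for $q\le p$.*

In particular, $B_n^\star(\alpha,\beta,\ln\frac1\delta)$ never exceeds the optimistic MLS bound.

## 3 The Optimal Certificate

### 3.1 Matching Upper and Lower Bounds

**Theorem 5.** *Let $L=\ln\frac1\delta$, $\kappa=8|\mathcal Y|^2$ and $n'=n+\kappa$.*

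*(a) For all $\alpha>0$ and $\beta\ge0$,*
$$B^\star_{n'}\Big(\frac{n\alpha}{n'},\ \beta,\ L-4\kappa\ln n'\Big)\ \le\ B^{\rm opt}_{n,\delta}(\alpha,\beta)\ \le\ B^\star_n(\alpha,\beta,L).$$
*The upper bound also holds for $\alpha=0$.*

*(b) Let $\Xi=(n\alpha+3)^2(\beta+3)^2$. For every $\eta>0$, the function*
$$(\alpha,\beta)\mapsto B^\star_n\Big(\alpha+\frac1n,\ \beta+1,\ L+\ln\Xi\Big)+\eta$$
*is an $(n,\delta)$-certificate.*

*(c) Let $\alpha,\rho>0$, $\sup_n\delta_n<1$ and $\frac1n\ln\frac1{\delta_n}\to\gamma\in[0,\infty)$. Then*
$$B^{\rm opt}_{n,\delta_n}(\alpha,n\rho)\to B^\star_1(\alpha,\rho,\gamma).$$

The two sides of (a) differ by a constant number of samples and a logarithmic change in $L$. Part (b) shows that a single algorithm is near-optimal at all $(\alpha,\beta)$ simultaneously. The lower bound in (a) is informative only when $\delta\le(n')^{-4\kappa}$, while (c) also covers fixed $\delta$.

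The lower bounds use only finite classes with uniform priors. They apply to the Bayes risk of $D$, so they remain valid for algorithms that know $D$.

### 3.2 Why Complexity and Confidence Do Not Add

Define
$$E(\alpha,\rho,p)=\sup_{0<s\le1}s\big(\Delta_s(\alpha,p)-\rho\big).$$
The condition in (4) is then $nE(\alpha,\beta/n,p)\le L$. This exponent has a variational form, which drives the converse.

A *scenario* is a pair $(\mu,\nu)$, where $\mu$ is as above and $\nu$ is a finitely supported law of $(U,Y,A)\in\mathbb N\times\mathcal Y\times\mathcal A$ with $\nu_{UY}\ll\mu$. We attach to it three numbers,
$$d=\mathbb E_\nu\lambda(A,Y),\qquad r=I_\nu(A;Y\mid U),\qquad k=\mathrm{KL}(\nu_{UY}\|\mu),$$
where $I$ denotes mutual information.

**Proposition 6.** *Let $\alpha,\rho\ge0$ and $p\in[0,\bar p]$. Every scenario with $\mathrm{Bayes}(\mu)\ge p$ and $d\le\alpha$ satisfies $k+[r-\rho]_+\ge E(\alpha,\rho,p)$. Conversely, if $\alpha'>\alpha$ and $\gamma>E(\alpha,\rho,p)$, some scenario satisfies*
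$$\mathrm{Bayes}(\mu)\ge p,\qquad d\le\alpha',\qquad k+[r-\rho]_+\le\gamma.$$
*It can be chosen so that $U$ takes at most six values and $\nu$ has at most $\kappa-1$ atoms.*

A hard problem can look easy for two reasons. The sample may be atypical, at cost $k$, or a hypothesis may fit the labels by chance, at cost $r$. Searching through $e^{n\rho}$ hypotheses offsets only the second cost. A bound that depends on $\mathrm{KL}(Q\|Q_0)+\ln\frac1\delta$ alone cannot make this distinction.

## 4 Applications

### 4.1 Classification

Let $\mathcal A=\mathcal Y$ and $\lambda(a,y)=\mathbf 1\{a\ne y\}$. For $t>0$, put
$$\theta=e^{-t},\qquad b=2-2\Big(\frac{1+\theta}2\Big)^s.$$

**Corollary 7.** *The function $G_{s,t}$ is the linear interpolation of $p\mapsto(1-p+p\theta)^s$ at the points $0,\frac12,\frac23,\dots,1-1/|\mathcal Y|$. The parameters $(s,t,b,1)$ are admissible, with a rule satisfying*
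$$\sigma(w)_y\ge1-\frac{1-(\theta+(1-\theta)w_y)^s}{b}.\tag{5}$$
*Hence, with probability at least $1-\delta$, for all $Q$,*
$$R(\hat f)\le\frac1b\left[1-\exp\left(-st\hat R(Q)-\frac{s\,\mathrm{KL}(Q\|Q_0)+\ln\frac1\delta}{n}\right)\right].\tag{6}$$

At $s=1$, the right side of (6) is exactly Catoni's bound. At the other end, for $0\le q<p\le\frac12$,
$$\Delta_0(q,p):=\lim_{s\downarrow0}\Delta_s(q,p)=2p\;\mathrm{kl}\Big(\frac q{2p},\frac12\Big).$$
By Theorem 5(c), $\Delta_0$ is the optimal comparator to first order when $\delta$ is fixed.

For $q\in(0,\frac12)$, the ratio $\Delta_0(q,p)/\mathrm{kl}(q,p)$ tends to $2(1-q)$ as $p\downarrow q$. For accurate classifiers, a small generalization gap can thus be certified with about half as many samples. The change of predictor is necessary for this gain, since the binary KL divergence is tight for hypotheses with independent errors (Langford, 2005).

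The next result says exactly when the Cramér function remains the limit.

**Proposition 8.** *Let $0\le\alpha<p\le\frac12$ and $\beta,L\ge0$ satisfy $n\,\mathrm{kl}(\alpha,p)=\beta+L$, so that $p$ is the optimistic MLS bound. Let $v=\alpha+(1-\alpha)p/(1-p)$. Then $B^\star_n(\alpha,\beta,L)=p$ if*
$$\beta\le n\,v\;\mathrm{kl}\big(\alpha/v,\tfrac12\big),$$
*and $B^\star_n(\alpha,\beta,L)<p$ otherwise.*

As $p\downarrow\alpha>0$, the condition becomes $\ln\frac1\delta\ge(1-2\alpha)\beta$. It fails in the common situation where $\delta$ is moderate and the divergence is large.

### 4.2 Cross-Entropy

Let $\mathcal A$ consist of the positive probability vectors on $\mathcal Y$, and let $\lambda(a,y)=-\ln a_y$. The Gibbs predictor has no finite distribution-free bound here, because a hypothesis can incur an enormous loss on an event too rare to be sampled. The aggregated predictor does have one.

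**Corollary 9.** *Suppose that $\ln\frac1\delta\le n|\mathcal Y|$. There are admissible parameters such that, with probability at least $1-\delta$, for all $Q$,*
$$R(\hat f)\le\hat R(Q)+\frac{\mathrm{KL}(Q\|Q_0)}n+2\sqrt{\frac{|\mathcal Y|\ln\frac1\delta}{n}}.$$

This relaxation favors simplicity over tightness. Its rule is additive smoothing, as also used by van der Hoeven et al. (2023).

### 4.3 The Exact Form of Occam's Razor

Let $n^\star(M,\varepsilon,\delta)$ be the least sample size at which every class of at most $M$ binary classifiers can be PAC learned. That is, whenever some member of the class has zero population loss, the learner must return a classifier with error at most $\varepsilon$, with probability at least $1-\delta$. The learner may use random bits. Its output is a deterministic classifier, which need not belong to the class.

Occam's razor (Blumer et al., 1987) gives $n^\star\le\lceil(\ln M+\ln\frac1\delta)/\varepsilon\rceil$. Define
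$$\Phi(K,L)=\inf_{0<s\le1}\frac{sK+L}{2(1-2^{-s})}.$$

**Theorem 10.** *We have $n^\star(M,\varepsilon,\delta)\le\lceil\Phi(\ln M,\ln\frac2\delta)/\varepsilon\rceil$. Moreover, if $\varepsilon\to0$ and $M/\delta\to\infty$ in any manner with $M\ge2$ and $\delta\le\frac14$, then*
$$n^\star(M,\varepsilon,\delta)=(1+o(1))\,\frac{\Phi(\ln M,\ln\frac1\delta)}{\varepsilon}.$$

Comparing slopes at $s=1$ shows that $\Phi(K,L)=K+L$ exactly when $(K+L)\ln2\ge K$. So the constant in Occam's razor is optimal for $\delta\le M^{1-1/\ln2}\approx M^{-0.443}$, and for no smaller power of $1/M$. For fixed $\delta$, the sample complexity is asymptotic to $\log_2M/(2\varepsilon)$.

Both directions need arguments beyond Theorem 5. The lower bound must use realizable distributions. For the upper bound, we obtain a deterministic classifier by running rule (5) along an ordering of the input space, rather than along the sample.

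## 5 Numerical Evaluation

The table compares (6) with the optimistic MLS bound, which equals the best value obtainable from (1). We take $n=60{,}000$, $\mathrm{KL}(Q\|Q_0)=600$, $\delta=0.05$ and $s=0.1$. As in (1), the parameters are fixed in advance.

| $\hat R(Q)$ | $t$ | Optimistic MLS | Bound (6) |
|---|---|---|---|
| 0% | $\to\infty$ | 1.00% | 0.78% |
| 2% | 1.1 | 4.66% | 4.08% |
| 10% | 0.55 | 14.78% | 13.90% |

## 6 Discussion and Outlook

Once the predictor may be chosen freely, the Cramér function is one endpoint of a family of comparators, and that family as a whole is optimal.

The result has limits. The aggregated predictor uses exponential weights on every prefix of the sample, so our conclusions concern statistical rather than computational efficiency. The converse covers bounds that depend on the training loss and the KL divergence. It does not constrain bounds that use empirical variances (Tolstikhin and Seldin, 2013) or other divergences (Kuzborskij et al., 2024). Finally, we have not determined the second-order term at fixed $\delta$, or treated infinite label sets.

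## References

- Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Inf. Process. Lett.* 24.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* IMS.
- Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory* 50.
- Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M. (1997). How to use expert advice. *J. ACM* 44.
- Csiszár, I. and Körner, J. (2011). *Information Theory*, 2nd ed. Cambridge.
- Feder, M. and Merhav, N. (1994). Relations between entropy and error probability. *IEEE Trans. Inf. Theory* 40.
- Foong, A., Bruinsma, W., Burt, D., and Turner, R. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS.*
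- Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory* 11.
- Germain, P., Lacasse, A., Laviolette, F., and Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. *ICML.*
- Hanneke, S. (2016). The optimal sample complexity of PAC learning. *JMLR* 17.
- Hellström, F. and Guedj, B. (2024). Comparing comparators in generalization bounds. *AISTATS.* arXiv:2310.10534.
- Kuzborskij, I., Jun, K.-S., Wu, Y., Jang, K., and Orabona, F. (2024). Better-than-KL PAC-Bayes bounds. *COLT.*
- Langford, J. (2005). Tutorial on practical prediction theory for classification. *JMLR* 6.
- Langford, J. and Seeger, M. (2001). Bounds for averaging classifiers. CMU technical report.
- Mathiasen, M., Qian, J., and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.
- Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
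- McAllester, D. (1998). Some PAC-Bayesian theorems. *COLT.*
- Tolstikhin, I. and Seldin, Y. (2013). PAC-Bayes-empirical-Bernstein inequality. *NeurIPS.*
- van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.
- Littlestone, N. (1989). From on-line to batch learning. *COLT.*
- Vovk, V. (1998). A game of prediction with expert advice. *J. Comput. Syst. Sci.* 56.
- Zhang, T. (2005). Data dependent concentration bounds for sequential prediction algorithms. *COLT.*

## A Useful Facts

**(F1) Donsker–Varadhan.** For measurable $f\ge0$, $-\ln\mathbb E_Pe^{-f}=\inf_Q\{\mathbb E_Qf+\mathrm{KL}(Q\|P)\}$.

**(F2) Types.** Let $\tau$ have at most $J$ atoms, whose masses are multiples of $1/n$. Then $n$ independent draws from $\mu$ have empirical distribution $\tau$ with probability at least $(n+1)^{-J}e^{-n\mathrm{KL}(\tau\|\mu)}$. For $1\le j<n$, Stirling's formula gives the sharper binomial estimate $\Pr[\mathrm{Bin}(n,\pi)=j]\ge(8j)^{-1/2}e^{-n\,\mathrm{kl}(j/n,\pi)}$.

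**(F3) Minimax.** For a nonempty convex set $C\subseteq[0,\infty)^{\mathcal Y}$, $\inf_{v\in C}\max_yv_y=\max_\pi\inf_{v\in C}\sum_y\pi_yv_y$, where $\pi$ ranges over probability vectors.

**(F4) Carathéodory.** A non-negative combination of vectors in $\mathbb R^J$ is a non-negative combination of at most $J$ of them.

**(F5) Continuity.** A nondecreasing, concave, upper semicontinuous function $F:[0,\infty)^J\to[0,\infty)$ is continuous. Indeed, $F(x')\ge F((1-\eta)x)\ge(1-\eta)F(x)$ for all $x'$ near $x$. This applies to $\Phi$, and to $\mathrm{Bayes}(\mu)$ when $U$ ranges over a fixed finite set.

## B Proofs

### B.1 Proofs for Section 2

**Proof of Theorem 3.** Let $W_i=\mathbb E_{Q_0}\exp(-t\sum_{j\le i}\lambda(h(x_j),y_j))$. Then $W_0=1$ and $W_i/W_{i-1}=\varphi_t(w_i(x_i),y_i)$. Conditioning on the first $i-1$ samples and using (2),
$$0<\mathbb E_{i-1}\big[(W_i/W_{i-1})^s\big]\le c-bR(f_i).$$
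Hence $W_i^s/\prod_{j\le i}(c-bR(f_j))$ is a non-negative supermartingale starting at one. Since $R(\hat f)=\frac1n\sum_iR(f_i)$, the AM–GM inequality gives
$$\mathbb E\big[W_n^s\,(c-bR(\hat f))^{-n}\big]\le1.\tag{7}$$
By (F1), every $Q$ satisfies
$$\ln W_n\ge-nt\hat R(Q)-\mathrm{KL}(Q\|Q_0).\tag{8}$$
Markov's inequality applied to (7), combined with (8), yields (3). ∎

**Proof of Proposition 4.** Two choices of $(\mu,w)$ can be mixed after giving $U$ disjoint ranges. Both $\mathrm{Bayes}(\mu)$ and $\mathbb E_\mu\varphi_t(w_U,Y)^s$ are linear under this operation. The set $\mathcal K\subset\mathbb R^2$ of their joint values is therefore convex, and $G_{s,t}$ is concave, positive and nonincreasing. Also, $G_{s,t}^{1/s}$ is nondecreasing in $s$ by the power mean inequality. This proves the claims about $\Delta_s$.

Since $\inf\lambda=0$, we have $G_{s,t}(0)=1$. Thus $p=0$ is feasible in (4) whenever the arguments are non-negative. The constraints in (4) are jointly convex, so $B_1^\star$ is concave, and it is clearly nondecreasing. If $B_1^\star(\alpha,\rho,\gamma)<p\le\bar p$, then $p$ strictly violates a constraint for some $(s,t)$. It continues to do so for nearby $(\alpha,\rho,\gamma)$, as does every larger $p$. Hence $B_1^\star$ is upper semicontinuous, and (F5) applies.

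If $\lambda\le1$, then $e^{-t\lambda}\le1-(1-e^{-t})\lambda$. Since $\mathbb E_\mu\lambda(w_U,Y)\ge\mathrm{Bayes}(\mu)$, we get $G_{1,t}(p)\le1-(1-e^{-t})p$. Optimizing over $t$ proves the last claim. ∎

### B.2 Proofs for Section 3

We start with two lemmas that give the upper bounds.

**Lemma 11.** *If $0\le p<\bar p$ and $g>G_{s,t}(p)$, then $(s,t,b,g+bp)$ is admissible for some $b>0$.*

*Proof.* Write $G=G_{s,t}(p)$. The convex set $\mathcal K$ is disjoint from $(p,\infty)\times(G,\infty)$. Hence there are $b_0,b_1\ge0$, not both zero, such that $b_0v_0+b_1v_1\le b_0p+b_1G$ for all $(v_0,v_1)\in\mathcal K$. If $b_1=0$, then $\bar p\le p$. So we may normalize $b_1=1$.

Take $b>b_0$ close enough to $b_0$ that $c_0:=G+b_0p+(b-b_0)\bar p<g+bp$. Using constant $U$, we obtain, for every law $\pi$ on $\mathcal Y$ and every finitely supported $w$,
$$\mathbb E_\pi\varphi_t(w,Y)^s+b\inf_a\mathbb E_\pi\lambda(a,Y)\le c_0.$$
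This extends to all $w$, because $\varphi_t(w,\cdot)$ lies in the closed convex hull of the vectors $e^{-t\lambda(a,\cdot)}$.

By (F3), the infimum over mixed predictions $a$ of $\max_y\{\varphi_t(w,y)^s+b\lambda(a,y)\}$ is at most $c_0$. Fix a sequence of mixed predictions whose loss vectors are dense among all such vectors. Let $\sigma(w)$ be its first member that satisfies (2) with $c=g+bp$. This rule is well defined and measurable. ∎

**Lemma 12.** *Let $\alpha,\beta,L\ge0$ and $p>B_n^\star(\alpha,\beta,L)$. There are an algorithm and an event $\mathcal T$, determined by the sample alone, with two properties. First, $\mathcal T$ occurs whenever some $Q$ has $\hat R(Q)\le\alpha$ and $\mathrm{KL}(Q\|Q_0)\le\beta$. Second, $\Pr[\mathcal T,\ R(\hat f)\ge p]\le e^{-L}$ for every $D$.*

*Proof.* If $p>\bar p$, (F3) gives a mixed prediction with loss below $p$ on every label. Output it, and let $\mathcal T$ be the sure event.

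Otherwise, by decreasing $p$, we may assume $B_n^\star(\alpha,\beta,L)<p<\bar p$. By (4), there are $s$, $t$ and $g>G_{s,t}(p)$ with
$$-s(nt\alpha+\beta)-n\ln g>L.$$
Use the aggregated predictor with the parameters from Lemma 11, and let $\mathcal T=\{\ln W_n\ge-nt\alpha-\beta\}$. The first property follows from (8). If $\mathcal T$ occurs and $R(\hat f)\ge p$, then $c-bR(\hat f)\le g$, so the random variable in (7) exceeds $e^L$. Markov's inequality gives the second property. ∎

**Proof of Proposition 6.** Let $\mathcal S\subset[0,\infty)^3$ be the set of triples $(d,r,k)$ of scenarios with $\mathrm{Bayes}(\mu)\ge p$. It is nonempty. It is convex, since two scenarios can be mixed on disjoint ranges of $U$, with the same weights in $\mu$ and $\nu$.

*(i) The supporting planes of $\mathcal S$.* For $s\in(0,1]$ and $t\ge0$,
$$\inf_{\mathcal S}\,(k+sr+std)=-\ln G_{s,t}(p).\tag{9}$$
To see this, write $r=\min_w\mathbb E_\nu\mathrm{KL}(\nu_{A|U,Y}\|w_U)$. For fixed $\mu$, $w$ and $\nu_{UY}$, (F1) shows that minimizing over $\nu_{A|U,Y}$ leaves $k-s\,\mathbb E_\nu\ln\varphi_t(w_U,Y)$. A second use of (F1), over $\nu_{UY}$, leaves $-\ln\mathbb E_\mu\varphi_t(w_U,Y)^s$. This proves (9). The first claim of the proposition follows, since $[r-\rho]_+\ge s(r-\rho)$.

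*(ii) Separation.* Suppose that $\mathcal S$ is disjoint from the convex set
$$\mathcal C=\{(d,r,k)\in\mathbb R^3:\ d\le\alpha',\ k+[r-\rho]_+\le\gamma\}.$$
Then some nonzero linear form $\tau d+sr+\omega k$ is at least as large on $\mathcal S$ as on $\mathcal C$. The set $\mathcal C$ is closed under decreasing coordinates, and contains $(\alpha',\rho+x,\gamma-x)$ for all $x\ge0$. Hence $\tau\ge0$, $0\le s\le\omega$, and
$$\tau d+sr+\omega k\ge\tau\alpha'+s\rho+\omega\gamma\quad\text{on }\mathcal S.$$
If $\omega=0$, then $d\ge\alpha'$ on $\mathcal S$. By (9), $-\ln G_{1,t}(p)\ge t\alpha'$ for all $t$, so $E(\alpha,\rho,p)=\infty$, a contradiction.

Otherwise, normalize $\omega=1$. For any positive $s'\in[s,1]$, applying (9) with $(s',\tau/s')$ gives $E(\alpha,\rho,p)\ge\gamma-(s'-s)\rho$. Letting $s'\to s$ again gives a contradiction. So the required scenario exists.

*(iii) Reducing the support.* Multiply $\mu(u,\cdot)$ and $\nu(u,\cdot,\cdot)$ by common factors $x_u\ge0$. The two total masses, $\mathrm{Bayes}(\mu)$, $d$, $r$ and $k$ are linear in $(x_u)$. By (F4), six values of $U$ suffice to preserve them.

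Next, multiply $\nu(u,\cdot,a)$ by factors $x_{u,a}\ge0$. The marginal $\nu_{UY}$, the number $d$, and the conditional entropy $H(Y\mid U,A)$ are linear in these factors, and they determine $r$ and $k$. So $6|\mathcal Y|+2$ pairs $(u,a)$ suffice. This leaves at most $|\mathcal Y|(6|\mathcal Y|+2)\le\kappa-1$ atoms. ∎

**Proof of Theorem 5.**

*Upper bound in (a).* Let $p>B_n^\star(\alpha,\beta,L)$. By Lemma 12, the function equal to $p$ on $[0,\alpha]\times[0,\beta]$ and to $\infty$ elsewhere is a certificate.

*Part (b).* For integers $i,j\ge0$, let
$$L_{ij}=L+\ln\big((i+1)(i+2)(j+1)(j+2)\big),\qquad p_{ij}=B_n^\star(i/n,j,L_{ij})+\eta/2.$$
Lemma 12 provides predictors $\hat f_{ij}$ and events $\mathcal T_{ij}$. Since $\sum_{i,j}e^{-L_{ij}}=\delta$, with probability at least $1-\delta$ we have $R(\hat f_{ij})<p_{ij}$ for every pair such that $\mathcal T_{ij}$ occurs. Among these pairs, select the first whose $p_{ij}$ is within $\eta/2$ of the infimum, and output its predictor.

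For any $Q$, the event $\mathcal T_{ij}$ occurs for $i=\lceil n\hat R(Q)\rceil$ and $j=\lceil\mathrm{KL}(Q\|Q_0)\rceil$. The claim follows by monotonicity of $B_n^\star$.

*The hard problem.* Fix $\mu$ and mixed predictions $w_u$, and let $M=\lfloor e^\beta\rfloor$. An input is a tuple $x=(u,a_1,\dots,a_M)$. The hypotheses are $h_j(x)=a_j$, and the prior is uniform. Under $D$, draw $(u,y)\sim\mu$, and then draw $a_1,\dots,a_M$ independently from $w_u$.

Given $u$, the coordinates $a_j$ are independent of $y$. Every predictor therefore has population loss at least $\mathrm{Bayes}(\mu)$. A point-mass posterior has divergence at most $\beta$. Consequently,
$$\Pr\Big[\min_j\hat R(h_j)\le\alpha\Big]>\delta\quad\Longrightarrow\quad B^{\rm opt}_{n,\delta}(\alpha,\beta)\ge\mathrm{Bayes}(\mu),\tag{10}$$
because the event on the left must intersect the event on which a certificate holds.

*Lower bound in (a).* Let $L'=L-4\kappa\ln n'$, and let $p$ be feasible in the definition of $B^\star_{n'}(n\alpha/n',\beta,L')$. Proposition 6 gives a scenario with at most $\kappa-1$ atoms and
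$$\mathrm{Bayes}(\mu)\ge p,\qquad(n'-1)d\le n\alpha,\qquad n'k+[n'r-\beta]_+\le L'+1.$$
Over the atoms $z$ of $\nu$, the integers $\lfloor(n'-1)\nu(z)\rfloor$ sum to at least $n$. Reduce them until they sum to $n$, and divide by $n$. This gives a law $\tau$ with $n\tau\le(n'-1)\nu$, and hence $\mathbb E_\tau\lambda(A,Y)\le\alpha$.

The law $\nu$ is a mixture of $\tau$, with weight $n/n'$, and some other law. Let $S$ indicate the component. Its entropy satisfies $n'H(S)\le\kappa\ln(en'/\kappa)\le\kappa\ln n'$. Conditioning on $S$ lowers the entropy of $(U,Y)$ by at most $H(S)$, and raises $I(A;Y\mid U)$ by at most $H(S)$. Discarding the non-negative contribution of the other component, we find
$$n\,\mathrm{KL}(\tau_{UY}\|\mu)\le n'k+\kappa\ln n',\qquad n\,I_\tau(A;Y\mid U)\le n'r+\kappa\ln n'.$$

Consider the hard problem with $w_u=\tau_{A|U=u}$, chosen arbitrarily where this is undefined. By (F2), the pairs $(u_i,y_i)$ have empirical distribution $\tau_{UY}$ with probability at least $(n')^{1-2\kappa}e^{-n'k}$.

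Condition on such pairs, and apply (F2) within each cell $(u,y)$. Independently for each $j$, the triples $(u_i,y_i,h_j(x_i))$ have empirical distribution $\tau$ with probability at least $\zeta=(n')^{1-2\kappa}e^{-n'r}$. In that case $\hat R(h_j)\le\alpha$. Since $1-(1-\zeta)^M\ge\frac12\min\{1,M\zeta\}$ and $M\ge e^\beta/2$,
$$\Pr\Big[\min_j\hat R(h_j)\le\alpha\Big]\ge\tfrac14(n')^{2-4\kappa}e^{-n'k-[n'r-\beta]_+}\ge\frac{(n')^2}{4e}\,\delta>\delta.$$
Now (10) gives $B^{\rm opt}_{n,\delta}(\alpha,\beta)\ge p$.

*Part (c).* Part (a) and the continuity of $B_1^\star$ give the upper limit, and also the lower limit if $\gamma>0$.

Let $\gamma=0$ and $0\le p<B_1^\star(\alpha,\rho,0)$. By continuity, $E(\alpha_0,\rho_0,p_0)=0$ for some $\alpha_0<\alpha$, $\rho_0<\rho$ and $p_0>p$. Proposition 6 gives scenarios on six values of $U$ with $\mathrm{Bayes}(\mu)\ge p_0$, $d<\alpha$, $r<\rho$ and arbitrarily small $k$. By Pinsker's inequality and uniform continuity (F5), one of them has $\mathrm{Bayes}(\nu_{UY})>p$.

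Consider the hard problem built from $\nu_{UY}$ and $w_u=\nu_{A|U=u}$, with $\beta=n\rho$. The empirical distribution of the pairs $(u_i,y_i)$ converges in probability to $\nu_{UY}$. Rounding within each cell extends it to an empirical distribution of triples that is supported on the atoms of $\nu$ and converges to $\nu$. By (F2), each hypothesis realizes this extension with conditional probability at least $e^{-nr-o(n)}$, independently of the others.

As $\rho>r$, some hypothesis does so with probability tending to one, and its training loss is then $d+o(1)<\alpha$. Since $\sup_n\delta_n<1$, (10) applies for all large $n$. ∎

### B.3 Proofs for Section 4

**Proof of Corollary 7.** Let $\psi(x)=(\theta+(1-\theta)x)^s$, $g(p)=\psi(1-p)$ and $p_j=1-1/j$. Then $\varphi_t(w,y)^s=\psi(w_y)$. As $\psi$ is concave and increasing, any set $T$ of $j$ labels satisfies
$$\frac1j\sum_{y\in T}\psi(w_y)\le\psi(1/j)=g(p_j),\tag{11}$$
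with equality when $w$ is uniform on $T$.

The next step parallels the entropy bound of Feder and Merhav (1994). Every law $\pi$ on $\mathcal Y$ is a mixture of uniform laws on nested sets, and its Bayes risk $1-\max_y\pi_y$ is the same mixture of the numbers $p_j$. The interpolation of $g$ is concave and nonincreasing. By (11) and Jensen's inequality, it is an upper bound on $G_{s,t}$. Equality is attained by letting $U$ choose between two uniform laws.

Since $g$ is concave with $g(0)=1$ and $g(\frac12)=1-b/2$, we have $g(p_j)\le1-bp_j$ for every $j\ge1$. By (11), the right sides of (5) sum to at most $j(1-p_j)=1$ over any set of $j$ labels. So their positive parts sum to at most one. Spreading the remaining mass equally defines $\sigma(w)$.

Since $\lambda(\sigma(w),y)=1-\sigma(w)_y$, inequality (5) is (2) with $c=1$. Theorem 3 then gives (6). The construction of $\sigma$ also works for $\theta=0$. ∎

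**Proof of Proposition 8.** Put $\rho=\beta/n$. Proposition 4 gives $B_n^\star(\alpha,\beta,L)\le p$.

Consider the following scenario with $U\in\{1,2\}$. If $U=1$, the label is fixed and $A=Y$. If $U=2$, the label is uniform on two values, and $A$ is the wrong one of them with probability $\alpha/v$. The event $U=2$ has probability $2p$ under $\mu$ and $v$ under $\nu$. Then $\mathrm{Bayes}(\mu)=p$, $d=\alpha$ and $r=v\,\mathrm{kl}(\alpha/v,\frac12)$. Moreover,
$$k+r=\mathrm{KL}\big((1-v,v-\alpha,\alpha)\,\|\,(1-2p,p,p)\big)=\mathrm{kl}(\alpha,p),$$
because $(1-v,v-\alpha)=\frac{1-\alpha}{1-p}(1-2p,p)$. If $\rho\le r$, Proposition 6 gives $E(\alpha,\rho,p)\le k+r-\rho=L/n$, so $p$ is feasible in (4).

Suppose that $\rho>r$, and define $t_0\in(0,\infty]$ by $e^{-t_0}=\alpha/(v-\alpha)$. Choosing $t=t_0/s$ shows that $E(\alpha,\rho,p)$ is at least
$$-s\rho-t_0\alpha-\ln\Big(1-2p+2p\Big(\frac{1+e^{-t_0/s}}2\Big)^s\Big),$$
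where $t_0\alpha=0$ if $\alpha=0$. At $s=1$, this expression equals $L/n$ and has derivative $r-\rho<0$. It therefore exceeds $L/n$ for some $s<1$, and still does so after a small decrease of $p$. Hence $B_n^\star(\alpha,\beta,L)<p$. ∎

**Proof of Corollary 9.** Take $t=1$, so that $\bar w_y=\varphi_1(w,y)$ is a probability vector. Let $u=(1-\bar w_y^s)/s$. By Bernoulli's inequality,
$$e^u\bar w_y\ge(1+su)^{1/s}(1-su)^{1/s}\ge1-su^2.$$
Since $u^2e^{-u}\le1$, it follows that $e^{-u}\le\bar w_y+s$. The prediction $\sigma(w)_y=(\bar w_y+s)/(1+s|\mathcal Y|)$ therefore satisfies (2) with $b=s$ and $c=1+s^2|\mathcal Y|$. Apply Theorem 3, use $\ln x\le x-1$, and set $s=\sqrt{\ln(1/\delta)/(n|\mathcal Y|)}$. ∎

**Proof of Theorem 10.**

*(i) Upper bound.* Identify two inputs if every hypothesis gives them the same label. The input space becomes a finite set $\{1,\dots,J\}$, labelled almost surely by a target $h^*\in\mathcal H$. Fix $s\in(0,1]$ and let $\sigma$ be rule (5) with $\theta=0$. Then $b=2(1-2^{-s})\le1$.

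Suppose first that the sample size is Poisson with mean $n$. Let $\Lambda_x$ be $n$ times the probability of input $x$. Each $x$ is then sampled independently, with probability $\pi_x=1-e^{-\Lambda_x}$.

Let $V_x$ be the set of hypotheses consistent with the sampled inputs smaller than $x$. Let $w^x$ be the law of $h(x)$ for $h$ uniform on $V_x$. If $x$ is sampled, set $g(x)$ to its observed label. Otherwise, draw $g(x)$ once from $\sigma(w^x)$. The learner outputs $g$.

Reveal the inputs in increasing order. The number $\xi_x=\lambda(\sigma(w^x),h^*(x))$ is determined by the earlier steps. If $x$ is sampled, then $(|V_{x+1}|/|V_x|)^s\le1-b\xi_x$ by (2). If not, then $V_{x+1}=V_x$ and $g$ errs at $x$ with probability $\xi_x$. The expected growth factor of
$$|V_x|^s\exp\Big(b\sum_{x'<x}\Lambda_{x'}\mathbf 1\{g(x')\ne h^*(x')\}\Big)$$
at step $x$ is therefore at most
$$\pi_x(1-b\xi_x)+(1-\pi_x)\big(1+\xi_x(e^{b\Lambda_x}-1)\big)\le1.$$
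The last inequality holds because $b\le1$ implies $(1-\pi_x)(e^{b\Lambda_x}-1)\le b(1-\pi_x)(e^{\Lambda_x}-1)=b\pi_x$.

Since $h^*\in V_{J+1}$, we obtain $\mathbb E\,e^{bnR(g)}\le M^s$, and so $\Pr[R(g)>\varepsilon]\le M^se^{-bn\varepsilon}$.

Given exactly $n$ samples, draw a Poisson variable of mean $n$ conditioned to be at most $n$, and use that many. The conditioning event has probability at least $\frac12$, so the failure probability at most doubles. Optimizing over $s$ proves the first claim.

*(ii) Parameters for the lower bound.* Let $T=\ln(M/\delta)\to\infty$. By passing to subsequences, we may assume that $(\ln M,\ln\frac1\delta)/T\to(K,L)$. The function $\Phi$ is continuous and homogeneous, and $\Phi(K,L)\ge(K+L)/(2\ln2)>0$. In view of (i), it suffices to show that, for each small $\eta>0$,
$$n=\lfloor(1-4\eta)\Phi(K,L)T/\varepsilon\rfloor$$
samples are eventually insufficient. Note that $T/n\to0$.

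Put $m=K/\ln2$. Let $s$ be the largest number in $[0,1]$ with $L_1:=m(2^s-1-s\ln2)\le L$, and put $L_2=L-L_1$. Then $L_2=0$ unless $s=1$. Inserting this $s$ in the definition of $\Phi$, as a limit if $s=0$, gives
$$\Phi(K,L)\le2^{s-1}m+L_2.\tag{12}$$
Set $\pi=(1-\eta)2^smT/n$ and $\omega=(1-\eta)L_2T/n$. Both tend to zero.

*(iii) The class.* Let $M_1=\lfloor M/2\rfloor$ and $\mathcal X=\{\circ,\bullet\}\cup\{\pm1\}^{M_1}$. For $j\le M_1$ and $\xi=\pm1$, the hypothesis $h_{j,\xi}$ equals $1$ at $\circ$, equals $\xi$ at $\bullet$, and equals $x_j$ on the cube. Put mass $\omega$ on $\bullet$, mass $(1-\omega)\pi$ uniformly on the cube, and the rest on $\circ$. Choose the target $(j,\xi)$ uniformly.

Suppose that the output $g$ errs at $\bullet$ and has error rate at least $\frac12-\eta$ on the cube. By (12), eventually
$$R(g)\ge(1-\omega)(1-2\eta)(\omega+\pi/2)\ge(1-o(1))\frac{1-3\eta}{1-4\eta}\,\varepsilon>\varepsilon.$$
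If $K=0$, then $\pi=0$ and the condition on the cube can be dropped.

*(iv) The probability of failure.* The point $\bullet$ is missed with probability $(1-\omega)^n=e^{-(1-\eta)L_2T-o(T)}$. Condition on this event. Then $g$ errs at $\bullet$ with probability $\frac12$, independently of its performance on the cube. The number $N$ of samples in the cube is $\mathrm{Bin}(n,\pi)$.

Suppose that $K>0$, and let $N_0=(1-\eta/2)mT$. Applying the binomial estimate in (F2) at $\lfloor(1-\eta)mT\rfloor$, and using $T/n\to0$, gives
$$\Pr[N\le N_0]\ge e^{-(1-\eta)L_1T-o(T)}.$$
If $L=0$, then $s=0$, and $\Pr[N\le N_0]\to1$ by Chebyshev's inequality.

The coordinates $x_j$ are orthonormal on the cube. By Bessel's inequality, a fixed classifier has error rate below $\frac12-\eta$ for at most $1/(4\eta^2)$ indices $j$. Given the unlabelled sample and the learner's random bits, $j$ is still uniform and there are at most $2^N$ possible outputs. So when $N\le N_0$, the error rate on the cube is below $\frac12-\eta$ with conditional probability at most $2^{N_0}/(4\eta^2M_1)\to0$.

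If $L>0$, the failure probability is thus at least $e^{-(1-\eta)LT-o(T)}$, which eventually exceeds $\delta=e^{-LT+o(T)}$. If $L=0$, then $\omega=0$ and the failure probability is at least $\frac12-o(1)>\delta$. These bounds hold on average over the target, and hence for some target. ∎

## C An Additional Result on the Gibbs Predictor

For unbounded losses, the Cramér function need not give a valid bound for the Gibbs predictor. For sub-gamma losses with shape parameter $k$, Hellström and Guedj (2024) state that
$$k\Big(\frac qp-1-\ln\frac qp\Big)\le\frac{\mathbb E\,\mathrm{KL}(Q\|Q_0)}n,\qquad q=\mathbb E\hat R(Q),\quad p=\mathbb E R(Q).\tag{13}$$

**Proposition 13.** *Inequality (13) fails for every $n$ and $k$, even with two hypotheses.*

*Proof.* Let each sample $z$ be gamma distributed with shape $k$ and mean one. Let $h_0$ and $h_1$ have losses $z$ and $\Lambda z$, both gamma with shape $k$. Take the uniform prior. Let $Q$ be the point mass at $h_1$ if the sample mean is at most $\xi\in(0,1)$, and at $h_0$ otherwise. The right side of (13) equals $(\ln2)/n$.

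If $\omega>0$ is the probability of choosing $h_1$, then $q\le1+\omega\Lambda\xi$ and $p\ge\omega\Lambda$. Taking $\xi$ small and then $\Lambda$ large makes $q/p$ arbitrarily small, and the left side of (13) arbitrarily large. ∎

The derivation of (13) applies Jensen's inequality to a comparator that is not jointly convex. This does not affect their argument that the generic theorem cannot beat the Cramér function, and none of our results depends on (13).
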